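# A Phase Transition for Conditional Independence Testing in the Presence of Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) of latent Gaussian variables can be tested from discretized observations, as the test DCT of Sun et al. (2024) shows. We ask how far such tests can be improved when there are $p$ variables and the latent correlation matrix has least eigenvalue at least $\lambda$. The answer changes at $\lambda=1/2$.

Above $1/2$, a number of levels independent of $p$ lets the best test nearly match Fisher's test on the continuous data, while every test built from pairwise statistics can need order $p^2$ times more samples. Below $1/2$, any fixed discretization forces *every* test to use $p^{2-4\lambda-o(1)}$ times more samples in the worst case. Full efficiency returns at a sharp threshold of $p^{1/2-\sqrt{\lambda(1-\lambda)}}$ equal-frequency levels. With optimally placed, known cut points, the threshold has order $\log\log p$, and we find its constant. The lower bound for arbitrary tests holds at every sample size. The upper bounds are local asymptotic.

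## 1 Introduction

CI tests underlie graphical model selection and causal discovery, and their power determines which edges can be found. The hypothesis studied here is $H_0: X_1\perp\!\!\!\perp X_2\mid X_3,\dots,X_p$ for a Gaussian vector $X$. Fisher's test detects a small partial correlation $\rho$ from order $\rho^{-2}$ samples, with a leading constant that does not depend on $p$.

Questionnaires and ratings, however, record only the interval in which each variable falls. Sun et al. (2024) recover a valid test by estimating each latent correlation from a $2\times2$ table, and they name this binarization as their main limitation. Its successor DCT-GMM (Sun et al., 2025) uses entire two-way tables. Neither paper determines how much of the loss any test must suffer (*related work is discussed in App. B*).

An example shows the obstacle. Suppose the conditioning variables form many blocks, each measuring one factor, and the factors have a nearly constant sum. Suppose also that $H_0$ depends on the small fluctuation of that sum. A factor far from every cut point produces identical answers throughout its block, so its value is lost, and one such block can hide the sum. Such factor values are rare, but they are also very hard to measure. The two effects balance at $\lambda=1/2$.

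In this paper we turn the example into a lower bound and show that it locates the transition exactly. The contributions are as follows.

- We prove that DCT, DCT-GMM and all other pairwise tests can lose a factor of order $p^2$, even where the best test loses only a constant.
- We prove a lower bound for all tests and all cut points, and a complementary condition under which nothing is lost.
- We determine the critical number of levels, both for equal-frequency cells and for optimally placed cut points.

## 2 Problem Setting and Need for Higher-Order Information

**Problem Setting.** Fix $\lambda\in(0,1)$ and let $p\ge3$. Let $\mathcal C_p(\lambda)$ be the set of $p\times p$ correlation matrices $\Sigma\succeq\lambda I$. The largest eigenvalue is unrestricted, so strong factors are allowed.

A set of cuts $\mathcal T=\{t_1<\dots<t_{M-1}\}$ divides the line into $M\ge2$ cells. For $X\sim N(0,\Sigma)$, let $\tilde X_j$ be the cell containing $X_j$. We observe $n$ independent copies of $\tilde X$. With $\Omega=\Sigma^{-1}=(\omega_{jk})$, the partial correlation is $\rho=-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}$.

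We call $\Sigma$ a *null* if $\rho=0$. It is a *split null* if the variables form two independent groups, one containing $X_1$ and the other $X_2$. Tests are not told this structure.

Consider a smooth path of parameters through a null, along which $\Sigma$ and the cuts of each variable may move. Let $q$ be the score of $\tilde X$ and $\dot\rho$ the derivative of $\rho$. The *price of discretization* is the information bound
$$V(\Sigma)=\sup_{\text{paths}}\ \dot\rho^{\,2}/\mathbb E q^2 .$$
Let $V^\circ(\Sigma)$ be the same supremum with the cuts known, and hence held fixed. Let $V_p$ and $V_p^\circ$ be the suprema over all nulls in $\mathcal C_p(\lambda)$. Continuous data have price $1$, so $1\le V^\circ\le V$.

The model is a regular multinomial model, so standard theory applies (van der Vaart, 1998, Ch. 5 and 15). Along a least favorable path, a one-sided level-$\alpha$ test has local asymptotic power at most $\Phi(\rho\sqrt{n/V}-z_\alpha)$. The maximum likelihood Wald test attains this power along every path. Thus $V$ is the factor by which the best test must enlarge its sample.

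**Why are two-way tables not enough?** Call a statistic *pairwise* if it is asymptotically linear with an influence function $f=\sum_{j<k}f_{jk}(\tilde X_j,\tilde X_k)$ such that $\mathbb E[fq]=\dot\rho$ on all paths. Its price is $\operatorname{Var}f$. Up to normalization, the statistics of DCT and DCT-GMM are pairwise. The following theorem is proved in App. A.2.

**Theorem 2.1.** *Fix $\lambda$ and $\mathcal T$. For all large $p$ there is a split null $\Sigma\in\mathcal C_p(\lambda)$ at which every pairwise statistic has price at least $cp^2$. If $\lambda>1/2$, then $V(\Sigma)\le C$ at this null. For binary data, DCT has price at most $Cp^2$ at every null in $\mathcal C_p(\lambda)$. The constants depend only on $\lambda$ and $\mathcal T$.*

On binary data, DCT can therefore be improved by a factor of order $p^2$, and never by more.

## 3 The Price of Discretization

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm. Unless stated otherwise, $c,C>0$ depend only on $\lambda$. Decompose
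$$X=W+\sqrt\lambda\,\zeta,\qquad W\sim N(0,K),\quad K=\Sigma-\lambda I,\quad \zeta\sim N(0,I),$$
with $W$ and $\zeta$ independent. Let $\Delta(w)$ be the distance from $w$ to $\mathcal T$, and put
$$\pi(w)=e^{-\frac{w^2}{2(1-\lambda)}},\qquad R(w)=e^{\frac{\Delta(w)^2}{2\lambda}},\qquad R_-(w)=e^{\frac{(\Delta(w)-4)_+^2}{2\lambda}},$$
$$\kappa=\sqrt{\lambda/(1-\lambda)},\qquad w_p=\sqrt{(1-\lambda)\log p}.$$
Note that $\mathbb P(|W_j|>w)\le\pi(w)$ for $w\ge0$.

Roughly, $\pi(w)$ is how often a factor lies near $w$, and $R(w)$ is how many items are needed to measure it there. The product $\pi R$ exceeds one exactly when $\Delta(w)>\kappa|w|$. The next two theorems show that such points matter up to $|w|\approx w_p$.

### 3.1 A Lower Bound for All Tests

**Definition 3.1 (Blind-Spot Index).**
$$\Lambda=\sup_{|w|\ge1}\ \pi(w)\min\{R_-(w),\ p\,\pi(w)/\log p\}.$$

**Theorem 3.2 (Lower Bound).** *If $\Lambda\ge C$, there is a split null $\Sigma_0\in\mathcal C_p(\lambda)$ with $V^\circ(\Sigma_0)\ge c\Lambda^2$. Moreover, for every $0<\rho\le c$ there is $\Sigma_1\in\mathcal C_p(\lambda)$ with partial correlation $\rho$ such that any test of $\Sigma_0$ against $\Sigma_1$ whose two error probabilities sum to at most $1/2$ needs*
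$$n\ge c\Lambda^2/\rho^2 .$$

The test may know both matrices and all cuts. The proof is in App. A.3.

### 3.2 Upper Bounds

**Theorem 3.3 (No Loss).** *Consider a sequence of pairs $(p,\mathcal T)$ with $p\to\infty$, along which the length of the cell containing any fixed point tends to zero. Suppose that, for a fixed $\varepsilon\in(0,1)$,*
$$\Delta(w)\le(1-\varepsilon)\kappa|w|+1\qquad\text{for }|w|\le(1+\varepsilon)w_p. \tag{1}$$
*Then $V^\circ_p\to1$. If the cells are equiprobable, then also $V_p\to1$. If the inequality in (1) holds for all $w$, the condition $p\to\infty$ can be dropped.*

**Theorem 3.4 (Split Nulls).** *For every split null in $\mathcal C_p(\lambda)$ and every $w_0\in(0,\infty]$ with $\pi(w_0)\le1/4$,*
$$V(\Sigma)\le C\Big(1+p\,\pi(w_0)^2+\mathbb E\big[R(W_1);\,|W_1|\le w_0\big]\Big)^2 .$$

Theorem 3.3 rests on the following bound on what the cells leave undetermined. Let $\ell_j$ be the minimum of $1$ and the length of the cell $\tilde X_j$.

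**Lemma 3.5 (Residual Variance).** *Fix $w_0\in(0,\infty]$ and let $B=\{j:|W_j|>w_0\}$. Put $r_j=\ell_j^2R(W_j)$ for $j\notin B$ and $r_j=\sqrt p$ for $j\in B$. For every polynomial $F=F(X)$,*
$$\mathbb E\operatorname{Var}(F\mid\tilde X)\le3\sum_j\mathbb E\big[r_j(\partial_jF)^2\big]+\mathbb E\big[\nabla F^\top\Sigma\nabla F;\ \#B>\sqrt p\,\big].$$

The proofs are in App. A.4–A.6.

## 4 Applications

### 4.1 On the Effect of the Number of Levels

Define $\gamma(\lambda)=\frac12-\sqrt{\lambda(1-\lambda)}$.

**Theorem 4.1.** *Let the $M$ cells be equiprobable.*

1. *If $\lambda>1/2$, then $\sup_pV_p\to1$ as $M\to\infty$.*
2. *If $\lambda\le1/2$, $p\to\infty$ and $\liminf\log M/\log p>\gamma(\lambda)$, then $V_p\to1$.*
3. *If $\lambda<1/2$, $p\to\infty$ and $M=p^{\nu+o(1)}$ with $0\le\nu<\gamma(\lambda)$, then*
$$V_p\ge V_p^\circ\ge p^{E(\lambda,\nu)-o(1)},\qquad E(\lambda,\nu)=2\cos\big(2\arcsin\sqrt\lambda+2\arcsin\sqrt\nu\big)>0.$$
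*Over split nulls, the suprema of $V$ and $V^\circ$ both equal $p^{E(\lambda,\nu)+o(1)}$.*

*Part 3 also holds for any fixed $\mathcal T$, with exponent $E(\lambda,0)=2-4\lambda$.*

With Theorem 2.1, this shows that for $\lambda<1/2$ no test improves the worst-case price of DCT on binary data by more than $p^{4\lambda+o(1)}$.

### 4.2 Application in the Design of Cut Points

Equal-frequency cells cover the tails slowly. Geometrically spaced cuts need far fewer levels and are optimal to first order.

**Theorem 4.2.** *Let $\lambda<1/2$, $\varepsilon\in(0,1)$ and $p\to\infty$, and put*
$$M^*=\frac{\log\log p}{\log r_\lambda},\qquad r_\lambda=\frac{1+\kappa}{1-\kappa}.$$
*If $M\le(1-\varepsilon)M^*$, then $V_p^\circ\to\infty$ for every choice of cuts. There are cuts with $M\le(1+\varepsilon)M^*$ and $V_p^\circ\to1$.*

Both theorems are proved in App. A.7. The table evaluates them, ignoring lower-order terms.

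| $\lambda$ | Lower bound on $V_p$, fixed cuts | Critical $M$, equal frequency | Critical $M$, best cuts |
|---|---|---|---|
| 0.10 | $p^{1.6}$ | $p^{0.2}$ | $\log_2\log p$ |
| 0.20 | $p^{1.2}$ | $p^{0.1}$ | $\log_3\log p$ |
| 0.36 | $p^{0.56}$ | $p^{0.02}$ | $\log_7\log p$ |

## 5 Conclusion

Existing discretization-aware tests suffer two different losses. One comes from using pairs of variables, and the full likelihood removes it. The other comes from rare factor values that the cuts cannot resolve. When $\lambda<1/2$, no test removes this second loss, and the number of levels must grow with the conditioning set.

## Appendix A: Proofs and Derivations

Let $H_i$ be the orthonormal Hermite polynomials and $\phi$ the standard normal density. We use three standard facts. For the last two, see Nualart (2006, Ch. 1).

- **Brascamp–Lieb inequality.** Under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$.
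- **Hypercontractivity.** A polynomial of degree $k$ in Gaussian variables satisfies $\|F\|_{L^s}\le(s-1)^{k/2}\|F\|$ for $s\ge2$.
- **Gaussian divergence.** For a vector field $z(X)$ with $z,\nabla z\in L^2$, put $\delta(z)=z^\top\Omega X-\operatorname{div}z$. Then $\mathbb E[z^\top\nabla f]=\mathbb E[f\delta(z)]$ and $\|\delta(z)\|^2=\mathbb E[z^\top\Omega z+\operatorname{tr}((\nabla z)^2)]$. The map $\delta$ raises Hermite degree by one.

At a null, put $a=\Omega e_1/\sqrt{\omega_{11}}$ and $b=\Omega e_2/\sqrt{\omega_{22}}$. Then $a^\top X$ and $b^\top X$ are independent standard normals, and $|a|^2,|b|^2\le1/\lambda$. If $Q$ is the score of $X$ along a path of Gaussian means and covariances, then
$$\dot\rho=a^\top\dot\Sigma b=\mathbb E[(a^\top X)(b^\top X)Q],\qquad\text{so}\qquad|\dot\rho|\le\|Q\|. \tag{2}$$

### A.1 The construction

Take integers $m\ge2$ and $N\ge2/(1-\lambda)$, and let $d=mN$. Put
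$$s^2=\frac{1-\lambda-2/d}{1-1/m}\in[1-\lambda,2].$$
Let $\xi_1,\dots,\xi_m\sim N(0,s^2)$ and $G,g,\zeta_0,\zeta_{ki}\sim N(0,1)$ be independent, and let $\bar\xi$ be the average of the $\xi_k$. For $k\le m$ and $i\le N$ define
$$W_k=\xi_k-\bar\xi+\frac{G+g}{\sqrt d},\qquad Z_{ki}=W_k+\sqrt\lambda\,\zeta_{ki},\qquad X_1=\sqrt{1-\lambda}\,G+\sqrt\lambda\,\zeta_0 .$$
In A.1–A.3, $W$ denotes this vector of $m$ block values.

Build a second copy $(X_2,Z')$, with all ingredients independent of the first except that $\operatorname{Corr}(g,g')=\theta\in[0,1]$. Pad with independent standard normals to reach $p\ge2d+2$ variables. Every variable has variance one and its own noise of variance at least $\lambda$, so the covariance lies in $\mathcal C_p(\lambda)$. At $\theta=0$ it is a split null.

The normalized sum $d^{-1/2}\sum Z_{ki}$ has variance $2+\lambda$. Its covariance is $\sqrt{1-\lambda}$ with $X_1$ and $\theta$ with its primed copy. The deviations of $Z$ and $Z'$ from their averages are independent of these two sums and of $(X_1,X_2)$. Conditioning on the two sums therefore gives
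$$\rho(\theta)=\frac{(1-\lambda)\theta}{(2+\lambda)(1+2\lambda)-\theta^2}\ge\frac{(1-\lambda)\theta}9 . \tag{3}$$

Let $Y,Y'$ be the two discretized halves, and put $h_i(Y)=\mathbb E[H_i(g)\mid Y]$. By Mehler's formula, the likelihood ratio of the observations at $\theta<1$ against $\theta=0$ is
$$1+\sum_{i\ge1}\theta^ih_i(Y)h_i(Y'). \tag{4}$$

### A.2 Proof of Theorem 2.1

Take $m=3$, $N=\lfloor(p-2)/6\rfloor$ and $\theta=0$. By (4), the score for $\theta$ is $q=h_1(Y)h_1(Y')$.

Let $u$ be the projection of $h_1$ onto sums of centered functions of single coordinates of $Y$. By permutation symmetry, $u=u_1(\tilde X_1)+\sum_{k,i}u_0(Z_{ki})$, where $u_0$ is centered and constant on cells. Since $X_1$ is independent of $g$,
$$\|u\|^2=\mathbb E[ug]=\sqrt d\,\mathbb E[u_0(Z_{11})Z_{11}]\le\sqrt d\,\|u_0\| .$$

The three variables $\xi_k-\bar\xi$ have variance $v=1-\lambda-2/d$ and correlations $-1/2$. Write $u_0=\sum_i\hat u_iH_i$. Conditioning on these three variables gives, for large $d$,
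$$\|u\|^2\ge N^2\sum_i\hat u_i^2v^i\big(3+6(-\tfrac12)^i\big)\ge\frac{d^2}4\sum_{i\ge2}\hat u_i^2\Big(\frac{1-\lambda}2\Big)^i\ge c\,d^2\|u_0\|^2 .$$
The last step holds because the centered step functions form a finite-dimensional space containing no nonzero linear function. The two displays give $\|u\|^2\le C/d$.

A function that omits one half is orthogonal to both $q$ and $u(Y)u(Y')$. A product of single-coordinate functions, one from each half, has the same inner product with both. Hence every pairwise influence function satisfies
$$\dot\rho=\mathbb E[f\,u(Y)u(Y')]\le C\sqrt{\operatorname{Var}f}/d .$$
By (3), $\operatorname{Var}f\ge cp^2$.

If $\lambda>1/2$, then $R$ is integrable under $N(0,1-\lambda)$. Theorem 3.4 with $w_0=\infty$ then gives $V\le C$.

For binary data, (2) shows that DCT has influence function $\sum_{j\ne k}a_jb_k\psi_{jk}$, where $\psi_{jk}$ is the influence function of the tetrachoric correlation. Its variance is continuous in $\Sigma_{jk}\in[\lambda-1,1-\lambda]$, hence bounded. The price is therefore at most $C(\sum|a_j|)^2(\sum|b_k|)^2\le Cp^2$. ∎

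### A.3 Proof of Theorem 3.2

Choose $w$ attaining at least $\Lambda/2$ in Definition 3.1, and write $\pi=\pi(w)$. Use A.1 with
$$m=\lceil64\log p/\pi\rceil,\qquad N=\big\lfloor\min\{R_-(w),(p-2)/(2m)\}\big\rfloor .$$
For large $\Lambda$ we have $N\pi\ge c\Lambda$, $N\ge2/(1-\lambda)$ and $\Delta(w)>4$.

**Step 1: a block near $w$ carries bounded information.** Let $\iota(x)=\lambda^{-1}\mathbb E(\mathbb E[\zeta\mid\text{cell}])^2\le1/\lambda$ be the Fisher information about $x$ in the cell of $x+\sqrt\lambda\zeta$, for a scalar standard normal $\zeta$.

If $|x-w|\le3$, one cell contains the whole event $|\zeta|<y$, where $y=(\Delta(w)-3)/\sqrt\lambda\ge1$. The other cells contribute at most $\mathbb E[\zeta^2;|\zeta|\ge y]$ to $\lambda\iota(x)$. So does the main cell, by Cauchy–Schwarz, because $\mathbb E\zeta=0$ and this cell has probability above $1/2$. Thus $\iota(x)\le Ce^{-(y-1)^2/2}\le C/R_-(w)$, and so $N\iota(x)\le C$.

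**Step 2: many blocks lie near $w$.** Put
$$\beta_k=\min\{1,(3-|W_k-w|)_+\}^2,\qquad L=\sum_k\beta_k,\qquad L_0=m\pi/8\ge1 .$$
We have $\mathbb P(|\xi_k-w|\le1)\ge\pi/4$. By the Chernoff bound, at least $L_0$ of these events occur, except with probability $e^{-m\pi/32}\le p^{-2}$.

The common difference $W_k-\xi_k$ has variance at most $4/m$. It therefore exceeds $1$ in absolute value with probability at most $2e^{-m/8}$. Hence $\mathbb P(L<L_0)\le3p^{-2}$.

**Step 3: move a common shift onto those blocks.** Decompose the all-ones vector in $\mathbb R^m$ as $\mathbf 1=z+e\mathbf 1+z^\perp$, where
$$z=\frac{m\beta}{\max(L,L_0)},\qquad e=(1-L/L_0)_+ .$$
Then $-z^\perp$ is the projection of $z$ onto $\mathbf 1^\perp$. Since $\beta_k^2\le\beta_k$ and $(\partial_k\beta_k)^2\le4\beta_k$,
$$|z|^2\le m^2/L_0,\qquad|\nabla z|^2\le16m^2/L_0 .$$

For a function $f(Y)$, let $\bar f=\mathbb E[f\mid W,G]$. Integration by parts in $g$ gives
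$$\mathbb E[H_i(g)f]=(id)^{-1/2}\,\mathbb E[H_{i-1}(g)\,\mathbf 1^\top\nabla_W\bar f\,].$$
We treat the two parts of $\mathbf 1$ separately.

First, $(z+e\mathbf 1)^\top\nabla_W\bar f=\mathbb E[fA_1\mid W,G]$, where $A_1$ is the sum of the block scores with weights $z_k+e$. Given the factors, these scores are independent and centered, with variances $N\iota(W_k)$. By Step 1,
$$\mathbb E[A_1^2\mid W,G,g]\le Cm^2/L_0+Cd\,\mathbb 1\{L<L_0\}.$$

Second, given $(G,g)$, the vector $W$ is isotropic Gaussian with variance $s^2$ on a translate of $\mathbf 1^\perp$, and $z^\perp$ is tangent to that hyperplane. Let $A_2$ be its Gaussian divergence there. Then
$$\mathbb E[z^{\perp\top}\nabla_W\bar f\mid G,g]=\mathbb E[fA_2\mid G,g],\qquad\mathbb E[A_2^2\mid G,g]\le Cm^2/L_0 .$$

Now take $f=h_i$. Cauchy–Schwarz, Step 2 and $\|H_{i-1}\|_{L^4}^2\le3^{i-1}$ give
$$\|h_i\|^2\le\frac{\|H_{i-1}(g)(A_1+A_2)\|^2}d\le\frac{Cm^2}{dL_0}+\frac{C3^i}p\le\frac{C3^i}{N\pi}\le\frac{C3^i}\Lambda .$$

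**Step 4: conclusion.** For $\theta\le1/6$, equation (4) bounds the one-sample chi-square divergence by
$$\chi^2\le\Big(\sum_{i\ge1}\theta^i\|h_i\|^2\Big)^2\le C\theta^2/\Lambda^2 .$$
By (3), every small $\rho$ is reached with $\theta\le C\rho$. A test with total error at most $1/2$ requires $(1+\chi^2)^n\ge2$, so $n\ge c\Lambda^2/\rho^2$. Finally, $\|q\|=\|h_1\|^2\le C/\Lambda$ gives the bound on $V^\circ$. ∎

### A.4 Proof of Lemma 3.5

**One coordinate.** Given $(\tilde X,W)$, the $X_j$ are independent. Each has the $N(W_j,\lambda)$ law restricted to a cell $(x_-,x_+)$, with density $f$, mean $\mu$ and variance $v$. Terms at infinite endpoints are read as zero.

Let $D_j=-\partial_{W_j}^2\log\mathbb P(\tilde X_j\mid W_j)$. Differentiation and integration by parts give
$$\lambda D_j=1-v/\lambda=(\mu-x_-)f(x_-)+(x_+-\mu)f(x_+). \tag{5}$$
By symmetry, suppose $x_-$ is the endpoint nearer to $W_j$. Then $f(x_-)\ge\max f/R(W_j)$. Also $\mu-x_-\ge1/(2\max f)$, as for any density on $[x_-,\infty)$. Hence
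$$\frac1{2R(W_j)}\le\lambda D_j\le1. \tag{6}$$

Define the Stein kernel
$$\tau_j(x)=\frac1{f(x)}\int_x^{x_+}(y-\mu)f(y)\,dy=\frac1{f(x)}\int_{x_-}^x(\mu-y)f(y)\,dy\ \ge0 .$$
It satisfies $\operatorname{Cov}(h,X_j)=\mathbb E[\tau_jh']$, and $\operatorname{Var}h\le\mathbb E[\tau_jh'^2]$ (Cacoullos and Papathanasiou, 1985).

The function $(\lambda-\tau_j)f$ has derivative $(W_j-\mu)f$ and is nonnegative at both endpoints, so $\tau_j\le\lambda$. Using whichever integral runs away from the mode gives $\tau_j\le(x_+-x_-)^2$. Thus $\tau_j\le\ell_j^2$.

**The posterior of $W$.** Write $W=K^{1/2}\Gamma$ with $\Gamma$ standard normal, and let $D=\operatorname{diag}(D_j)$. Given $\tilde X$, the negative log-density of $\Gamma$ has Hessian $I+K^{1/2}DK^{1/2}$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}(h(W)\mid\tilde X)\le\mathbb E[\nabla h^\top\mathsf H\nabla h\mid\tilde X],\qquad\mathsf H=K^{1/2}(I+K^{1/2}DK^{1/2})^{-1}K^{1/2}. \tag{7}$$
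For all vectors $x,y$,
$$(x+y)^\top\mathsf H(x+y)\le x^\top Kx+y^\top D^{-1}y. \tag{8}$$
Indeed, the left side is the supremum over $u$ of $2u^\top K^{1/2}(x+y)-|u|^2-|D^{1/2}K^{1/2}u|^2$. Maximize the $x$ part and the $y$ part separately.

**The inequality.** Write $\mathbb E'$ for expectation given $(\tilde X,W)$. By the Efron–Stein inequality,
$$\operatorname{Var}(F\mid\tilde X,W)\le\sum_j\mathbb E'[\tau_j(\partial_jF)^2]\le\sum_jr_j\,\mathbb E'(\partial_jF)^2 .$$
It remains to apply (7) to $h=\mathbb E'F$. Its derivatives are $\partial_jh=\mathbb E'[\tau_j\partial_jF]/\lambda$, so
$$(\partial_jh)^2\le\min(1,\ell_j^2/\lambda)\,\mathbb E'(\partial_jF)^2 .$$

If $\#B\le\sqrt p$, let $x$ be the restriction of $\nabla h$ to $B$ and let $y$ be the rest. The entries of $K$ are at most $1$ in absolute value, so $x^\top Kx\le\sqrt p\,|x|^2$. With (6), the right side of (8) is at most $2\sum_jr_j\mathbb E'(\partial_jF)^2$.

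If $\#B>\sqrt p$, take $x=\mathbb E'\nabla F$ and $y_j=-\mathbb E'[(1-\tau_j/\lambda)\partial_jF]$. The weight $1-\tau_j/\lambda$ lies in $[0,1]$ and has mean $\lambda D_j$, so $y_j^2\le\lambda D_j\mathbb E'(\partial_jF)^2$. The right side of (8) is then at most $\mathbb E'[\nabla F^\top(K+\lambda I)\nabla F]$.

The law of total variance finishes the proof. ∎

### A.5 Proof of Theorem 3.3

**Known cuts.** Take $w_0=(1+\varepsilon)w_p$, or $w_0=\infty$ if the inequality in (1) holds everywhere. In the first case $\pi(w_0)\le p^{-1/2-\varepsilon}$. Hence $\mathbb P(\#B>\sqrt p)\le p^{-\varepsilon}$, and $\sqrt p\,\mathbb 1\{j\in B\}\to0$ in $L^{1+\varepsilon/2}$. In the second case $B$ is empty.

Since $(1+\varepsilon)(1-\varepsilon)^2<1$, condition (1) bounds $R(W_j)\mathbb 1\{j\notin B\}$ in $L^{1+\varepsilon}$. Also $\ell_j\le1$ and $\ell_j\to0$ in probability. Therefore $r_j\to0$ in $L^{1+\varepsilon/2}$. The law of $r_j$ depends on neither $j$ nor $\Sigma$.

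If $F$ has degree at most $k$, then $\lambda\mathbb E|\nabla F|^2\le\mathbb E[\nabla F^\top\Sigma\nabla F]\le k\|F\|^2$. Lemma 3.5, Hölder's inequality and hypercontractivity now give
$$\|F-\mathbb E[F\mid\tilde X]\|\le\epsilon_k\|F\|, \tag{9}$$
where $\epsilon_k\to0$ for each fixed $k$, uniformly in $F$ and $\Sigma$.

With known cuts, $q=\mathbb E[Q\mid\tilde X]$ and $Q$ is quadratic. By (2), $\|q\|^2\ge(1-\epsilon_2^2)\dot\rho^2$. Thus $V_p^\circ\to1$.

**Unknown cuts.** Let the cells be equiprobable, with $M\ge3$.

*Step 1: represent the score.* Let $c_j(X_j)$ be the marginal score of the moving cuts of variable $j$. It is a centered step function.

Shifting or dilating these cuts is equivalent to changing the mean or scale of $X_j$. Such a motion can be absorbed into $Q$ without changing $q$ or $\dot\rho$. We may therefore assume that $c_j$ is orthogonal to $\mathbb E[H_1(X_j)\mid\tilde X_j]$ and $\mathbb E[H_2(X_j)\mid\tilde X_j]$, and hence to $H_1$ and $H_2$.

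Define $\eta_j(x)=\phi(x)^{-1}\int_x^\infty c_j\phi$. Then $x\eta_j-\eta_j'=c_j$, and the cut $t_i$ moves with velocity $-\eta_j(t_i)$. The Hermite coefficients satisfy $\hat\eta_{j,i}=\hat c_{j,i+1}/\sqrt{i+1}$, so they vanish for $i\le1$.

Put $U_j=(X_j-W_j)/\lambda-X_j$. This variable is centered, independent of $X_j$, and has variance below $1/\lambda$. Define
$$T=\sum_j\Big[\eta_j(X_j)\frac{X_j-W_j}\lambda-\eta_j'(X_j)\Big]=\sum_j\big[c_j(X_j)+\eta_j(X_j)U_j\big].$$
Integration by parts on each cell gives $\mathbb E'T=\sum_js_j$, where $s_j=\eta_j(x_-)f(x_-)-\eta_j(x_+)f(x_+)$. This is the score of the moving cuts given $W$. Consequently $q=\mathbb E[Q+T\mid\tilde X]$.

Given $W$, the summands of $T$ are independent and centered, so $\|T\|^2\ge\sum_j\|c_j\|^2$. Moreover, $\mathbb E[T\mid X]=\delta(\eta)$ contains only Hermite degrees at least three, so $T$ is orthogonal to $Q$. Write $S=\|Q+T\|\ge\|T\|$ and $\|\eta\|^2=\sum_j\|\eta_j\|^2$.

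*Step 2: bound the unobserved part of $T$.* We claim that
$$\|T-\mathbb E[T\mid\tilde X]\|\le C\|\eta\|. \tag{10}$$
First, $\mathbb E\operatorname{Var}(T\mid\tilde X,W)\le\|\eta\|^2/\lambda$. Next, $\partial_{W_j}f(x)=f(x)(x-\mu)/\lambda$. By (5), $|\partial_{W_j}s_j|\le D_j\max_\pm|\eta_j(x_\pm)|$. Applying (6), (7) and (8) with $x=0$ gives
$$\mathbb E\operatorname{Var}(\mathbb E'T\mid\tilde X)\le\frac2{\lambda M}\sum_{j,i}\eta_j(t_i)^2 .$$

On a bounded cell, $\eta_j\phi$ is affine in $\Phi(x)$. Its mean square is thus at least one sixth of the sum of its squared endpoint values. On that cell $\phi$ varies by a factor of at most two, because $\phi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Every cut borders a bounded cell, so $M^{-1}\sum_i\eta_j(t_i)^2\le24\|\eta_j\|^2$. This proves (10).

*Step 3: separate low and high degrees.* Split $\eta=\eta_{\le k}+\eta_{>k}$ by Hermite degree. The relation between $\hat\eta$ and $\hat c$ gives $\|\eta_{>k}\|\le S/\sqrt k$.

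The projection of $Q+T$ onto polynomials in $X$ of degree at most $k+1$ is $F=Q+\delta(\eta_{\le k})$. The Jacobian of $\eta_{\le k}$ is diagonal, so the divergence identity and the Gaussian Poincaré inequality give
$$\|F\|^2\ge\|Q\|^2+\|\eta_{\le k}'\|^2\ge\|Q\|^2+\|\eta_{\le k}\|^2 .$$
Also $\|F\|^2=\mathbb E[Fq]+\mathbb E[(F-\mathbb E[F\mid\tilde X])(Q+T)]$. By (9),
$$\|F\|\le\|q\|+\epsilon_{k+1}S .$$
Together with (10), these bounds give
$$S\le\|q\|+\|Q\|+C\|\eta\|\le C\|q\|+C(\epsilon_{k+1}+k^{-1/2})S .$$
Fix $k$ large. Far enough along the sequence, $S\le C\|q\|$. Hence $|\dot\rho|\le\|Q\|\le\|F\|\le(1+C\epsilon_{k+1})\|q\|$, and $V_p\to1$. ∎

### A.6 Proof of Theorem 3.4

Let $m_1,m_2$ be the score vectors for mean shifts in the two discretized groups, with covariance matrices $J_1,J_2$. If $A$ is the cross-group block of $\dot\Sigma$, then $q$ equals $m_1^\top Am_2$ plus functions of one group only. Those functions are orthogonal to $m_1^\top Am_2$, so $\|q\|^2\ge\operatorname{tr}(A^\top J_1AJ_2)$.

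The vectors $a$ and $b$ are supported on their own groups, and $\dot\rho=a^\top Ab$. Cauchy–Schwarz gives
$$V\le(a^\top J_1^{-1}a)(b^\top J_2^{-1}b).$$
We bound the first factor, working within the first group. The second is identical.

Differentiate the log-likelihood twice along a mean shift $v$. Minus the second derivative equals
$$\mathbb E[v^\top Dv\mid\tilde X]-\operatorname{Var}\big(v^\top\nabla_W\log\mathbb P(\tilde X\mid W)\mid\tilde X\big).$$
By (7) and the Woodbury identity,
$$J_1\succeq\mathbb E[D-D\mathsf HD]=\mathbb E(K+D^{-1})^{-1}.$$
For any random vector $u$ with mean $a$, Cauchy–Schwarz then yields
$$a^\top J_1^{-1}a\le\mathbb E[u^\top(K+D^{-1})u].$$

Put $\pi_0=\pi(w_0)$, $B=\{j:|W_j|>w_0\}$ and $\mathcal G=\{\#B\le4p\pi_0\}$. Markov's inequality gives $\mathbb P(\mathcal G)\ge3/4$. Choose
$$u_j=a_j\,\frac{\mathbb 1\{j\notin B,\ \mathcal G\}}{\mathbb P(j\notin B,\ \mathcal G)} .$$
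Then $|u_j|\le2|a_j|\mathbb 1\{j\notin B\}$. By (6), $\mathbb E[u^\top D^{-1}u]\le C\,\mathbb E[R(W_1);|W_1|\le w_0]$.

Next write $u=(a+y)\mathbb 1_{\mathcal G}/\mathbb P(\mathcal G)$, where $|y_j|\le|a_j|(\mathbb 1\{j\in B\}+2\pi_0)$. On $\mathcal G$,
$$y^\top Ky\le\Big(\sum_j|y_j|\Big)^2\le8p\pi_0\sum_{j\in B}a_j^2+8p\pi_0^2|a|^2 .$$
Since $a^\top Ka\le1$, we get $\mathbb E[u^\top Ku]\le C(1+p\pi_0^2)$. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Let $t=t_{M-1}$, so that $t^2\sim2\log M$ as $M\to\infty$. Concavity gives $\phi(\Phi^{-1}(u))\ge\sqrt{2/\pi}\,\min(u,1-u)$, so bounded cells have length below $2$. Thus $\Delta(w)\le1+(|w|-t)_+$.

In part 1, $\kappa>1$, so for small $\varepsilon$ the inequality in (1) holds for all $w$.

In part 2, we have $(1-\kappa)^2w_p^2=2\gamma(\lambda)\log p$. Hence $\liminf t/w_p>1-\kappa$, and (1) eventually holds for a small $\varepsilon$. Theorem 3.3 gives both parts.

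For part 3, put $\alpha=\arcsin\sqrt\lambda$ and $\beta=\arcsin\sqrt\nu$. The condition $\nu<\gamma(\lambda)$ says that $\alpha+\beta<\pi/4$. Choose
$$w_0=\sqrt{2\log p}\,\cos\alpha\,\sin(\alpha+\beta).$$
Since $t=\sqrt{2\log p}\,(\sin\beta+o(1))$, we have $\Delta(w_0)=\sqrt{2\log p}\,(\sin\alpha\cos(\alpha+\beta)+o(1))$. Therefore
$$\pi(w_0)=p^{-\sin^2(\alpha+\beta)},\qquad R_-(w_0)=p^{\cos^2(\alpha+\beta)+o(1)} .$$
So $\Lambda\ge p^{\cos(2\alpha+2\beta)-o(1)}$, and Theorem 3.2 gives the lower bound.

For the upper bound, use the same $w_0$ in Theorem 3.4. The function
$$\frac{(w-t)_+^2}{2\lambda}-\frac{w^2}{2(1-\lambda)}$$
is nonpositive on $[0,t]$ and convex on $[t,w_0]$. Its maximum is therefore at most the larger of $0$ and its value at $w_0$. Hence each term in Theorem 3.4 is at most $p^{\cos(2\alpha+2\beta)+o(1)}$.

For any fixed $\mathcal T$, we have $\Delta(w)=|w|+O(1)$, and the same computation applies with $\beta=0$. ∎

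**Theorem 4.2.** Suppose $M\le(1-\varepsilon)M^*$. One open half-line, say the positive one, contains at most $M/2$ cuts. They divide $[\log\log p,\ w_p/2]$ into at most $M/2+1$ pieces, whose logarithmic lengths sum to $(\frac12-o(1))\log\log p$.

For large $p$, some piece therefore has endpoint ratio at least $r_\lambda^{1+\varepsilon/2}$. Since $(r_\lambda-1)/(r_\lambda+1)=\kappa$, its midpoint $w$ satisfies $\Delta(w)\ge\kappa'w$ for a fixed $\kappa'>\kappa$. As $w\to\infty$, this gives $\pi(w)R_-(w)\to\infty$. Also $p\,\pi(w)^2\ge p^{3/4}$. Thus $\Lambda\to\infty$, and Theorem 3.2 applies.

Conversely, let $r=r_\lambda^{1/(1+\varepsilon/2)}$. Use the cuts $\pm r^k$ for $0\le k\le\lceil\log(2w_p)/\log r\rceil$. Add a grid of spacing $1/L$ on $[-L,L]$, where $L\to\infty$ and $L^2=o(\log\log p)$. Then $M\le(1+\varepsilon)M^*$ for large $p$, and the cell of each fixed point shrinks. For $|w|\le2w_p$,
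$$\Delta(w)\le1+\frac{r-1}{r+1}|w|,\qquad\frac{r-1}{r+1}<\kappa .$$
Theorem 3.3 applies. ∎

## Appendix B: Related Work

The closest works are DCT and DCT-GMM, which build on polychoric estimation (Olsson, 1979) and latent Gaussian graphical models (Fan et al., 2017). Sun et al. (2025) prove a variance improvement over DCT, and Theorem 2.1 limits every improvement that stays pairwise. Nikoloulopoulos (2022) observed numerically, with up to nine exchangeable variables, that pairwise estimators of the correlation lose efficiency as the dimension grows.

For continuous data, Eldan (2011) shows that order $p$ samples are needed to estimate a precision entry. Hoff et al. (2014) show that, in fixed dimension, ranks retain the Gaussian information about a correlation matrix. Theorem 3.3 is an analogue for CI testing with finitely many levels that is uniform in the dimension.

For coarsened data, Dirksen et al. (2021) analyze one-bit covariance estimators. Hill and Slawski (2026) give a Cramér–Rao bound for dithered one-bit regression with one predictor. Bhattacharyya et al. (2025) give a lower bound for censored Gaussians that grows as the least eigenvalue tends to zero. In Theorem 3.2 the eigenvalue bound stays fixed, and the loss comes from the dimension.

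The decay of item information far from a threshold is classical (Lord, 1980). The use of the Brascamp–Lieb inequality for truncated Gaussians is also standard; see, for example, De et al. (2023). To our knowledge, the transition at $\lambda=1/2$, the exponent $E(\lambda,\nu)$ and the two critical numbers of levels are new.

## Appendix C: Limitations

The upper bounds let $n\to\infty$ for each $p$. They do not say when this limit becomes accurate, or how to compute the full likelihood efficiently. The true cuts are common to all variables, and the positive half of Theorem 4.2 treats them as known.

Both critical numbers of levels are sharp over all nulls. Below the equal-frequency threshold, however, the exponent $E(\lambda,\nu)$ is proved exact only over split nulls. We also have not shown that, for $\lambda>1/2$, binary data have bounded price at nulls that are not split.
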